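# Global Continuation of Annealing Branches and the Parity of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Parker, Gedeon and Dimitrov proved that local branches of stationary points emerge at generic symmetry breaking bifurcations of annealing problems. We ask whether branches can be continued to $\beta=\infty$. For the Information Distortion problem with a strictly positive joint distribution, this depends on the parity of the rank. If the rank is even, every division of the classes into two groups is carried by a path that bifurcates from the uniform quantizer and reaches $\beta=\infty$. No genericity is assumed, and the two-class Information Bottleneck has a corresponding path. For every odd rank at least three and every number of classes, there are distributions for which all branches connected to the uniform quantizer, secondary ones included, stay arbitrarily close to the first bifurcation point. Totally positive distributions of any rank at least two have global paths from their first bifurcation. We also give a determinant rule for switching branches that always leaves a path to $\beta=\infty$. The paths consist of stationary points, which need not be maximizers.

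## 1 Introduction

We study the stationary points of

$$F(q,\beta)=H(Y_N|Y)+\beta D(q),\qquad q\in\Delta,\ \ \beta\ge 0, \tag{1}$$

where $\Delta$ is the set of stochastic maps $q(\nu|y)$ from a finite set $Y$ to $N\ge2$ classes. Deterministic Annealing [2] and Information Distortion [3] have this form. The Information Bottleneck [4] differs by the term $-H(Y_N)$. Annealing starts from the uniform quantizer $q_u\equiv 1/N$ and follows stationary points as $\beta$ changes. The branch switching algorithm of Parker, Gedeon and Dimitrov rests on the following result.

**Theorem 1** [1, Theorem 2] *Suppose that a bifurcation point has symmetry group $S_M$, $M\geq 2$, that the Hessian block shared by its $M$ equal classes has kernel spanned by $v$, and that the other blocks are nonsingular. Then $M$ local branches with symmetry $S_{M-1}$ emerge. On the equal classes their directions are the permutations of $((M-1)v,-v,\dots,-v)$.*

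Later papers treat branches with two groups of classes, their stability, and the degeneracy of the Information Bottleneck [5, 6, 7, 8]. Agmon [9] tracks optimal roots of the Information Bottleneck, and Zou et al. [10] analyze the first transition for scalar sources with Bregman losses. To our knowledge the existence results for bifurcating branches in this literature are local. Continuation theory has been invoked to produce a path from small to large $\beta$ [11], and such paths are familiar for logit equilibria of games [12]. For (1), however, the line $\{q_u\}\times[0,\infty)$ is already such a path, so its existence says nothing about the branches.

We prove global results. For Information Distortion with $p(x,y)>0$ they are as follows.

1. If the matrix $p(x,y)$ has even rank, then for every $1\le m<N$ a path with symmetry exactly $S_m\times S_{N-m}$ leaves $q_u$ and reaches $\beta=\infty$ (Theorem 4). The two-class Information Bottleneck has a corresponding path (Theorem 5).
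2. In any rank, one can reach $\beta=\infty$ while obeying a sign condition on the determinants of the blocks of equal classes. In even rank, a class that stays equal to another must concentrate on a lower-dimensional part of the data (Theorem 6).
3. If $p$ is totally positive of order two, global paths leave $q_u$ at the first bifurcation. When that bifurcation is generic, both halves of each of its branches in Theorem 1 extend to $\beta=\infty$ (Theorem 8).
4. In every odd rank at least three, and for every $N$, there are distributions for which all branches connected to $q_u$ are trapped near the first bifurcation point (Theorem 9).

Theorems 4–6 hold for general Bregman distortions, including squared error. Theorem 9 is proved only for Information Distortion.

The degree argument for Theorem 4 follows Rabinowitz [13]. Theorem 6 uses the classical device of averaging fixed point indices over a finite group (see [14]). Theorem 8 combines Browder's theorem [15] with an invariant cone, in the spirit of [16].

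## 2 The cost functions

### 2.1 The distortion function $D(q)$

Let $p(y)>0$ be a probability on $Y$. Let the points $z_y$ span $\mathbb R^r$, $r\ge1$, and satisfy $\sum_yp(y)z_y=0$. Let $\phi$ be real analytic near their convex hull $\Omega$, with $\phi''$ positive definite on $\Omega$. Class $\nu$ has mass $p_\nu=\sum_yp(y)q(\nu|y)$. Write $c_\nu$ and $C_\nu$ for the mean and covariance of $z_y$ under $p(y|\nu)=p(y)q(\nu|y)/p_\nu$. As in Bregman clustering [17], we take

$$D(q)=\sum_\nu p_\nu\,\phi(c_\nu). \tag{2}$$

The choice $\phi(c)=|c|^2$ gives Deterministic Annealing with squared error. For Information Distortion, let $p(x,y)$ be strictly positive with rank at least two, and put

$$z_y=p(\cdot|y)-p(\cdot),\qquad \phi(c)=KL\big(p(\cdot)+c\,\|\,p(\cdot)\big),$$

where $p(\cdot)$ is the law of $X$. We identify the span of the $z_y$ with $\mathbb R^r$. Then $D=I(X;Y_N)$ and

$$r=\operatorname{rank}p-1 .$$

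Thus even rank means odd $r$. For generic $p$ the rank is $\min(|X|,|Y|)$.

### 2.2 Stationary points and their blocks

Let $\ell_c(z)=\phi(c)+\nabla\phi(c)\cdot(z-c)$. Since $\partial D/\partial q(\nu|y)=p(y)\ell_{c_\nu}(z_y)$, an interior point of $\Delta$ is stationary for (1) exactly when

$$q(\nu|y)=\frac{\exp\big(\beta\ell_{c_\nu}(z_y)\big)}{\sum_{\nu'}\exp\big(\beta\ell_{c_{\nu'}}(z_y)\big)} . \tag{3}$$

Two classes are *equal* if their rows $q(\nu|\cdot)$ agree. Following [1], a class equal to another is called *unresolved*.

The cost is a sum $\sum_\nu f(q(\nu|\cdot),\beta)$, so its Hessian is block diagonal, with blocks

$$B_\nu=-\operatorname{diag}\Big(\frac{p(y)}{q(\nu|y)}\Big)+\frac{\beta}{p_\nu}U_\nu^T\phi''(c_\nu)U_\nu .$$

Here $U_\nu$ has columns $p(y)(z_y-c_\nu)$. Put

$$A_\nu=\beta\,\phi''(c_\nu)\,C_\nu . \tag{4}$$

This matrix is diagonalizable with nonnegative eigenvalues. Conjugating $B_\nu$ by the inverse square root of its positive diagonal term, and using that $ST$ and $TS$ have the same nonzero eigenvalues, gives three facts:

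- $\det(-B_\nu)$ has the sign of $\det(I-A_\nu)$;
- $\dim\ker B_\nu=\dim\ker(I-A_\nu)$;
- $B_\nu$ is negative semidefinite exactly when the spectral radius of $A_\nu$ is at most one.

The quantizer $q_u$ is stationary for all $\beta$. There the eigenvalues of $A_\nu$ are $\beta/\beta_j$, for constants $0<\beta_1\le\dots\le\beta_r$. The first of these is the critical value computed in [1, Theorem 3].

Given affine functions $a_\nu(z)=\theta_\nu\cdot z+b_\nu$, put $Z_y=\sum_\nu e^{a_\nu(z_y)}$ and $q_a(\nu|y)=e^{a_\nu(z_y)}/Z_y$. Holding $Z$ fixed, let $c(\theta)$ and $C(\theta)$ be the mean and covariance of $z_y$ under weights proportional to $p(y)e^{\theta\cdot z_y}/Z_y$. Then $c_\nu=c(\theta_\nu)$ and $c'(\theta)=C(\theta)$. Integrating along the segment $\theta^s$ from $\theta_{\nu'}$ to $\theta_\nu$ gives

$$\beta\nabla\phi(c_\nu)-\beta\nabla\phi(c_{\nu'})=A_{\nu\nu'}(\theta_\nu-\theta_{\nu'}),\qquad A_{\nu\nu'}=\int_0^1\beta\phi''(c(\theta^s))\,C(\theta^s)\,ds . \tag{5}$$

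**Lemma 2** *Consider a sequence of stationary points, for functions converging to $\phi$ in $C^2(\Omega)$, with a limit at finite $\beta$. The limit is stationary for $\phi$. If classes $\nu,\nu'$ are distinct along the sequence and equal at the limit, then $\det(I-A_\nu)=0$ there.*

*Proof.* The exponents in (3) are bounded, so (3) passes to the limit. Take $a_\nu=\beta\ell_{c_\nu}$, so that $\theta_\nu=\beta\nabla\phi(c_\nu)$. Equal slopes give equal centroids, and hence equal classes. So $\theta_\nu\ne\theta_{\nu'}$ along the sequence, and by (5) the matrix $A_{\nu\nu'}$ has eigenvalue one. This matrix converges to $A_\nu$. ∎

In particular, non-uniform stationary points can accumulate on the uniform line only at the values $\beta_j$.

## 3 Continuing the branches

### 3.1 Global paths

A *global path* is a continuous, piecewise analytic curve $(q(s),\beta(s))$, $0\le s<\infty$, along which $\beta\to\infty$ and $q$ converges. The parameter $\beta$ need not be monotone along it.

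We use two standard facts. First, a sequence of continua (compact connected sets) in a compact metric space has a subsequence converging in the Hausdorff metric to a continuum. Second, the real field with restricted analytic functions and the exponential is o-minimal and has analytic cell decomposition [18]. All sets of stationary points considered below are definable in this structure.

**Lemma 3** *Let $\mathcal Z'\subset\mathcal Z\subset\Delta\times[0,\infty)$ be definable. Suppose that the component of a point $x_0$ in $\mathcal Z$ meets $\mathcal Z'\cap\{\beta=\mathcal B\}$ for every large $\mathcal B$. Then there is a definable global path in $\mathcal Z$ that starts at $x_0$ and eventually stays in $\mathcal Z'$.*

*Proof.* The component is definable and definably path connected [19]. Definable choice selects one of its points in $\mathcal Z'$ at each large level $\mathcal B$. By cell decomposition and the monotonicity theorem, this selection is eventually analytic and its $q$-coordinates converge. Join it to $x_0$ by a definable path. ∎

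Along such a path, bounded definable quantities such as $p(y|\nu)$ converge, and the pattern of equal classes is eventually constant.

### 3.2 Branches with two groups of classes

**Theorem 4** *Let $r$ be odd and $1\le m<N$. There is a global path of stationary points of (1) that starts at $(q_u,\beta_j)$ for some $j$ and afterwards has symmetry group exactly $S_m\times S_{N-m}$. In the limit the two groups have distinct centroids, and each group receives some $y$ with probability one.*

Relabeling gives a path for each of the $2^{N-1}-1$ divisions of the classes into two groups.

**Theorem 5** *Let $r$ be odd and $N=2$. The Information Bottleneck cost $-I(Y;Y_N)+\beta D(q)$ has a global path that starts at a quantizer independent of $y$, possibly with an empty class. All later points are interior stationary points that depend on $y$. In the limit each class receives some $y$ with probability one.*

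*Proof of Theorems 4 and 5.* For an affine function $a(z)=\theta\cdot z+b$, put $g_y=(1+e^{-a(z_y)})^{-1}$ and $P=\sum_yp(y)g_y$. Let $c_+$ and $c_-$ be the centroids for the weights $p(y)g_y$ and $p(y)(1-g_y)$. For $\gamma\in[0,1]$ and $w\in\mathbb R$, consider

$$a=\beta(\ell_{c_+}-\ell_{c_-})+\gamma\log\frac{P}{1-P}+w . \tag{6}$$

For $\gamma=0$ and $w=\log\frac m{N-m}$, this is (3) for a quantizer with $m$ rows $g/m$ and $N-m$ rows $(1-g)/(N-m)$. For $\gamma=1$ and $w=0$, it is the stationarity equation of the Information Bottleneck, with $q(1|y)=g_y$. (An interpolation of this kind between cost functions appears in [20].) Call a solution *trivial* if $\theta=0$.

*Step 1: a continuum for $\gamma<1$.* Fix $\mathcal B>\beta_r$. For $\beta\in[0,\mathcal B]$ the slope $\theta$ of a solution is bounded. Also $|\log\frac P{1-P}-b|\le\max_y|\theta\cdot z_y|$, so $(1-\gamma)|b|$ is bounded. Hence the solution set is compact.

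The trivial solution is $b=w/(1-\gamma)$, and it is the only solution at $\beta=0$. Near it, $c_+-c_-=C\theta$ to first order, where $C$ is the covariance of the data. The Jacobian of the left side of (6) minus the right side is therefore

$$\operatorname{diag}\big(I-\beta\phi''(0)C,\ 1-\gamma\big).$$

So the trivial solution has index $1$ at $\beta=0$ and index $(-1)^r=-1$ at $\beta=\mathcal B$.

Let $\Gamma_\gamma$ be the component of the trivial line in the solution set. The nontrivial solutions at level $\mathcal B$ form a compact set, because the trivial one is isolated there. If $\Gamma_\gamma$ missed that set, some relatively open and closed set of solutions would contain $\Gamma_\gamma$ and also miss it. Homotopy invariance of the degree would then give $1=-1$. Hence $\Gamma_\gamma$ contains a nontrivial solution at level $\mathcal B$.

*Step 2: an estimate uniform in $\gamma\in[0,1]$.* Let $p_*=\min_yp(y)$, let $\omega>0$ be the minimal width of $\Omega$, and choose $\chi>0$ with $\phi''\ge\chi I$ on $\Omega$. Summing over unordered pairs,

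$$c_+-c_-=\frac1{P(1-P)}\sum_{\{y,y'\}}p(y)p(y')(g_y-g_{y'})(z_y-z_{y'}).$$

Suppose that $\theta\ne0$. Every term has nonnegative inner product with $\theta$. Keep only a pair in which $y$ maximizes and $y'$ minimizes $\theta\cdot z$. For this pair $P(1-P)\le g_y(1-g_{y'})$, and

$$\frac{g_y-g_{y'}}{g_y(1-g_{y'})}=1-e^{-\theta\cdot(z_y-z_{y'})}.$$

With $t=\omega|\theta|$ we obtain $|c_+-c_-|\ge p_*^2\omega(1-e^{-t})$.

Equation (6) gives $|\theta|\ge\beta\chi|c_+-c_-|$. Therefore

$$1+t\ \ge\ \frac t{1-e^{-t}}\ \ge\ \beta\chi p_*^2\omega^2 .$$

For large $\beta$ it follows that $|c_+-c_-|\ge d:=p_*^2\omega/2$.

The affine function $\ell_{c_+}-\ell_{c_-}$ is then at least $\chi d^2/2$ at $c_+$, and hence at some $z_y$. Let $G=\max_yg_y$. Since $\gamma\log\frac P{1-P}\ge\log P\ge\log(p_*G)$, equation (6) yields

$$-\log(1-G)\ge\beta\chi d^2/2+\log p_*-|w| .$$

So $\max_y g_y\to1$ as $\beta\to\infty$, uniformly over nontrivial solutions and over $\gamma$. Exchanging the groups shows that $\min_yg_y\to0$.

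*Step 3: the paths.* For Theorem 4, apply Lemma 3 to the solutions of (6) with $\gamma=0$, taking $\mathcal Z'$ to be the nontrivial ones. Discard the part of the path before its last trivial point. By Lemma 2, that point has $\beta=\beta_j$ for some $j$. Step 2 describes the limit.

For Theorem 5, take $w=0$ and a large $\mathcal B$, and view $\Gamma_\gamma$ in the coordinates $(g,\beta)$. It contains $(g\equiv\frac12,0)$ and a point at level $\mathcal B$ with $\max g-\min g\ge\frac12$. So does a limit continuum as $\gamma\uparrow1$.

At a nonconstant $g$ in this continuum we have $0<P<1$. The right side of (6) therefore has a finite limit, so $g$ is interior and solves (6) with $\gamma=1$. Apply Lemma 3 to the union of these solutions with all pairs $(g,\beta)$ in which $g$ is constant. Discard the part of the path before its last constant point, and use Step 2 again. ∎

If $\beta_j$ is simple, the Crandall–Rabinowitz theorem [21] applies to (6) with $\gamma=0$. The nontrivial solutions near $(q_u,\beta_j)$ then form the two halves of a single curve through that point. For $m=1$ this curve is a branch of Theorem 1, and the path of Theorem 4 extends one of its halves.

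### 3.3 Passing through later bifurcations

The paths above keep their symmetry. To separate more classes one must decide which branches to take later. Call a stationary point *admissible* if

$$\det(-B_\nu)\ge0\quad\text{for every unresolved class }\nu . \tag{7}$$

By Lemma 2, limits of admissible points are admissible, even when $\phi$ varies.

**Theorem 6** *For every $r$ and $N$ there is a global path of admissible stationary points starting at $(q_u,0)$. If $r$ is odd, this path is non-uniform whenever $\beta>\beta_r$. Moreover, if $r$ is odd and class $\nu$ is unresolved along the tail of the path, the limit of $p(y|\nu)$ is supported on data points lying in one affine hyperplane of $\mathbb R^r$.*

For odd $r$ and data in general position, each class is thus eventually either different from all the others or concentrated in the limit on at most $r$ data points.

*Proof.* Let $V$ be the space of $N$-tuples of affine functions on $\mathbb R^r$, and let $n=\dim V$. Define

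$$T_\beta(a)_\nu=\beta\ell_{c_\nu(q_a)},\qquad f_\sigma(a,\beta)=a-\sigma T_\beta(a)\quad(\sigma\in S_N).$$

The map $T_\beta$ is equivariant and bounded, and it depends on $a$ only through $q_a$. By (3), the zeros of $f_{\rm id}$ correspond homeomorphically to the stationary points. Fix $\mathcal B>0$. We will put a conserved flow on these zeros that vanishes off the admissible set.

*Step 1: every zero of $f_\sigma$ is a zero of $f_{\rm id}$ fixed by $\sigma$.* We use the ascent property of alternating maximization. For $c\in\Omega^N$ put

$$L(q,c)=H(Y_N|Y)+\beta\sum_{y,\nu}p(y)q(\nu|y)\ell_{c_\nu}(z_y).$$

By convexity $L(q,c)\le F(q,\beta)$, with equality when $c$ is the tuple $c(q)$ of centroids of $q$. Let $q=q_a$ and $q'=q_{T_\beta(a)}$. Then $q'$ is the unique maximizer of $L(\cdot,c(q))$. Hence $F(q',\beta)\ge F(q,\beta)$, with equality only if $q'=q$.

If $f_\sigma(a,\beta)=0$, then $q=\sigma q'$, so equality holds. Thus $\sigma$ fixes $q$, and therefore it fixes $T_\beta(a)$. This gives $a=T_\beta(a)=\sigma a$.

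*Step 2: reduction to a graph.* Replace $\phi$ by $\phi+\psi$, where $\psi$ is a small polynomial of degree at most $2N-1$. For a partition $\mathcal P$ of the classes, let $V_{\mathcal P}$ be the subspace of tuples that are constant on its parts. Let $V_{\mathcal P}^\circ$ be the open subset on which different parts have different entries.

At a zero in $V^\circ_{\mathcal P}$ with $\beta>0$, different parts have different centroids. The values and gradients of $\psi$ at these at most $N$ points can be prescribed independently. So $(a,\beta,\psi)\mapsto f_{\rm id}\in V_{\mathcal P}$ is a submersion at such a zero. By Sard's theorem, for almost every small $\psi$, the zeros in each $V_{\mathcal P}^\circ\times(0,\infty)$ form a one-dimensional manifold. Fix such a $\psi$.

The zeros with $0\le\beta\le\mathcal B$ form a compact semianalytic set of dimension one, and hence a finite graph with analytic edges. Subdivide so that each open edge lies in $\{\beta<\mathcal B\}$ or in $\{\beta=\mathcal B\}$, and so that the pattern of equal classes and the signs of all $\det(I-A_\nu)$ are constant on it. Edges in $\{\beta=\mathcal B\}$ play no further role.

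*Step 3: a conserved flow.* Orient each edge $e$. Let $m_\sigma(e)$ be the local degree of $f_\sigma$ on a small, compatibly oriented $n$-disc transverse to $e$. This is defined by Step 1, and by homotopy invariance it does not depend on the disc. Put

$$W(e)=\sum_{\sigma\in S_N}m_\sigma(e).$$

At a vertex with $0<\beta<\mathcal B$, the incoming and outgoing values of $m_\sigma$ have equal sums. Indeed, a small sphere about the vertex meets each incident half-edge once, transversally, and the local degrees of a map from an $n$-sphere to $\mathbb R^n$ sum to zero. So $W$ is conserved at these vertices.

The only zero with $\beta=0$ is $a=0$, and there $\partial_af_\sigma=I$. Exactly one edge leaves this vertex, and it has $W=N!$. Consider the union of the closed edges with $W\neq0$, and take its component containing this vertex. That component must meet $\beta=\mathcal B$. Otherwise, summing the net outflow over its vertices would give $N!=0$.

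*Step 4: $W(e)=0$ on every inadmissible edge.* Let $(a^*,\beta^*)\in e$. Let $J$ be a maximal set of equal classes there, with $|J|\ge2$ and $\det(I-A_\nu)<0$ for $\nu\in J$. Only permutations fixing $a^*$ contribute to $W(e)$. Write them as $\sigma=\pi\tau$, where $\pi$ permutes $J$ and $\tau$ permutes its complement.

Split $V=V'\oplus V''$. Here $V'$ consists of the tuples constant on $J$, and $V''$ of the tuples supported on $J$ with sum zero. The edge lies in $V'\times\mathbb R$. Choose the transverse disc to be the product of a transverse disc in $V'\times\mathbb R$ and a disc in $V''$, with coordinates $(x,v)$.

The $V'$-component of $f_\sigma$ does not depend on $\pi$. By equivariance, the $V''$-component of $T$ vanishes when $v=0$. Hence

$$f_\sigma(x,v)=\big(g_\tau(x,v),\ (I-\pi M(x,v))v\big)$$

for a continuous matrix function $M$.

A variation in $V''$ leaves $Z_y$ unchanged to first order. So at the base point $M$ acts on each entry by $\theta\cdot z+b\mapsto(A_\nu\theta)\cdot(z-c_\nu)$. This operator has the eigenvalues of $A_\nu$ together with $0$. Writing $R_J$ for the space of sum-zero vectors in $\mathbb R^J$, we obtain

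$$\det(I-\pi M)=\prod_{\lambda\in\operatorname{spec}A_\nu}\det\big(I-\lambda\,\pi|_{R_J}\big),$$

with eigenvalues counted by multiplicity. A factor with $0\le\lambda<1$ is positive. A factor with $\lambda>1$ has sign $(-1)^{|J|-1}\operatorname{sgn}\pi$. No eigenvalue equals one, and an odd number exceed one.

In particular, $I-\pi M$ is invertible near the base point. The zero therefore stays isolated when we deform $f_\sigma$ to $(g_\tau(x,0),(I-\pi M(0,0))v)$. The product formula for the degree gives

$$m_{\pi\tau}(e)=d_\tau\,\operatorname{sgn}\pi ,$$

with $d_\tau$ independent of $\pi$. Since $|J|\ge2$, the sum over $\pi$ vanishes.

*Step 5: removing the perturbation.* Steps 3 and 4 give a continuum of admissible points for $\phi+\psi$ that joins $(q_u,0)$ to level $\mathcal B$. Let $\psi\to0$ and take a limit continuum. By Lemma 2 it is admissible for $\phi$. Since $\mathcal B$ was arbitrary, Lemma 3 gives the path.

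Now let $r$ be odd. For $\beta>\beta_r$ the uniform quantizer violates (7). If a class has nonsingular limiting covariance, all $r$ eigenvalues of $A_\nu$ tend to infinity, so eventually $\det(I-A_\nu)<0$. A class that remains unresolved must therefore have singular limiting covariance. ∎

The usual local analysis of a fold shows that (7) singles out the symmetry type of Theorem 1.

**Proposition 7** *At a stationary point, let $M\ge2$ equal classes have a block with kernel spanned by $v$, and suppose that $\partial^3f[v,v,v]\ne0$ at their common row. Then at least $M-1$ of these classes are equal at every nearby admissible point.*

*Proof.* At a nearby stationary point, all $M$ rows solve $\nabla f(\cdot,\beta)=\Lambda$ for one multiplier $\Lambda$, close to its original value. Eliminating the directions orthogonal to $v$ leaves a scalar equation $h(s,\Lambda,\beta)=0$ with $h_{ss}\ne0$. By the Schur complement formula, the determinant of the block is $h_s$ times a nonvanishing continuous function. There are at most two roots. If there are two, their determinants have opposite nonzero signs, so (7) allows at most one class at one of them. ∎

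### 3.4 Ordered data

For an important family of distributions, parity plays no role. Let $X$ and $Y$ be sets of consecutive integers. The distribution $p$ is *totally positive of order two* (TP$_2$) if

$$p(x,y)p(x',y')\ge p(x,y')p(x',y)\qquad\text{for }x<x',\ y<y' .$$

This is the monotone likelihood ratio property. It is preserved by reweighting $y$, and it implies that conditional expectation in either direction preserves nondecreasing functions [22].

**Theorem 8** *Consider Information Distortion with a strictly positive TP$_2$ distribution of rank at least two. Divide the classes into $k\ge2$ ordered groups of any sizes. There is a global path of stationary points that starts at $(q_u,\beta_1)$, never returns to $q_u$, and has these properties.*

1. *Classes in the same group are equal, and the ratio of a row of group $j+1$ to a row of group $j$ is nondecreasing in $y$.*
2. *Whenever two groups coincide, their block is negative semidefinite. Groups that coincide along the tail concentrate, in the limit, on a single point $z_y$.*

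*If $\beta_1$ is simple, both halves of each branch that Theorem 1 gives at $(q_u,\beta_1)$ extend to global paths that keep the symmetry $S_{N-1}$.*

With $k=N$, the path is admissible, and all classes eventually separate except possibly those that shrink to a single point.

*Proof.* Let $\mathcal K$ be the closed convex cone of slopes $\theta$ for which $\theta\cdot z_y$ is nondecreasing in $y$. It contains no line, because the $z_y$ span $\mathbb R^r$ and have mean zero. Define $e$ by $e\cdot z_y=E[X|Y=y]-E[X]$. The conditional laws of $X$ are stochastically ordered, so $e\cdot(z_{y+1}-z_y)>0$ unless $z_{y+1}=z_y$. Thus $e$ is interior to $\mathcal K$.

Let $\lambda$ be any positive probability on $Y$, and let $c$ and $C$ be the corresponding mean and covariance of $z_y$. We have $\phi''(c)[v,v']=\sum_xv(x)v'(x)/(p(x)+c(x))$. Hence

$$(\phi''(c)C\theta)\cdot z_y=\sum_xp(x|y)\,E_\lambda[\theta\cdot z_Y\mid X=x]+\text{const},$$

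where $E_\lambda$ refers to the TP$_2$ law $\lambda(y)p(x|y)$. So $\phi''(c)C$ preserves $\mathcal K$, and so does every matrix $A_{\nu\nu'}$ in (5).

Use one affine function $a_j$ for all the classes of group $j$. Let $Q$ be the closed convex set on which $\theta_{j+1}-\theta_j\in\mathcal K$ for all $j$. For $\varepsilon>0$ put

$$T^\varepsilon_\beta(a)_j(z)=\beta\ell_{c_j}(z)+j\varepsilon\,e\cdot z .$$

By (5), this maps $Q\times[0,\mathcal B]$ into a compact convex subset of $Q$. Browder's theorem [15] states that a continuous family of self-maps of a compact convex set, parametrized by an interval, has a continuum of fixed points lying over both endpoints. We thus obtain a continuum joining $\beta=0$ to $\beta=\mathcal B$.

At such a fixed point, $\delta=\theta_{j+1}-\theta_j$ satisfies

$$\delta=A_{j+1,j}\delta+\varepsilon e .$$

So $\delta$ is interior to $\mathcal K$, and $(1-\varepsilon')\delta-A_{j+1,j}\delta\in\mathcal K$ for some $\varepsilon'>0$. In the norm with unit ball $\{\theta:\delta\pm\theta\in\mathcal K\}$, the matrix $A_{j+1,j}$ has norm at most $1-\varepsilon'$. Its spectral radius is therefore less than one.

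Let $\varepsilon\to0$. A limit continuum joins $(q_u,0)$ to level $\mathcal B$ and consists of stationary points with property 1. If adjacent groups coincide at one of its points, then $A_{j+1,j}\to A_j$, so $A_j$ has spectral radius at most one. If nonadjacent groups coincide, so do all the groups between them, since $\mathcal K$ contains no line. This proves the first sentence of property 2.

Lemma 3 now gives a global path with these properties. For groups that coincide along its tail, $A_j$ has bounded spectrum while $\beta\to\infty$, so $C_j\to0$. The path can meet the uniform line only where $\beta\le\beta_1$. By Lemma 2 its last uniform point has $\beta=\beta_1$, and we start the path there.

Finally, take $k=2$ with group sizes $(1,N-1)$ and then $(N-1,1)$, and relabel so that the single class is the same. The slope $\theta$ in (6) lies in $-\mathcal K\setminus\{0\}$ on one path and in $\mathcal K\setminus\{0\}$ on the other. If $\beta_1$ is simple, the two paths must therefore begin along different halves of the unique local curve. ∎

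### 3.5 Trapped branches

The parity assumption of Theorem 4 cannot be removed, even if arbitrary branch switching is allowed.

**Theorem 9** *Let $r\ge2$ be even, $N\ge2$ and $\varepsilon>0$. There is a strictly positive distribution $p(x,y)$ of rank $r+1$, on finite sets, with the following property. Every non-uniform stationary point of the Information Distortion problem in the connected component of the uniform line satisfies*

$$|\beta-\beta_1|<\varepsilon,\qquad \max_{\nu,y}|q(\nu|y)-1/N|<\varepsilon .$$

*The property persists under small perturbations of $p$ that preserve the rank. Moreover, $p$ can be chosen with $I(X;Y)$ bounded below by a positive constant depending only on $r$.*

*Proof.* Identify $\mathbb R^r$ with $\mathbb C^{r/2}$, on which the circle acts by $\zeta\mapsto e^{it}\zeta$. Write $\xi u(\zeta)=\nabla u(\zeta)\cdot(i\zeta)$ for the derivative along this action, using the real inner product. We will use rotation invariance to build a hypersurface on which no centroid of a stationary point can lie.

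*Step 1: a family of problems.* Let $\mathbb B$ be the closed ball of radius $1/2$, and let $h(u)=(1+u)\log(1+u)$. For probability measures $\mu,\kappa$ on $\mathbb B$ with mean zero, put

$$\phi_\kappa(c)=\int h(c\cdot e)\,d\kappa(e).$$

For $c\in\mathbb B^N$, define $q_\nu(z)$ by (3) with $\phi=\phi_\kappa$, and set

$$p_\nu=\int q_\nu\,d\mu,\qquad \mathcal T(c,\beta)_\nu=\frac1{p_\nu}\int z\,q_\nu(z)\,d\mu(z).$$

The map $\mathcal T$ and its derivatives in $c$ are jointly continuous in $(c,\beta,\mu,\kappa)$, with the weak topology on measures. Every fixed point satisfies $\sum_\nu p_\nu c_\nu=0$.

Suppose that $\kappa$ and $\mu$ have finite supports $\{e_x\}$ and $\{z_y\}$, each spanning $\mathbb R^r$. Then

$$p(x,y)=\kappa(e_x)\,\mu(z_y)\,(1+e_x\cdot z_y) \tag{8}$$

is a strictly positive distribution of rank $r+1$. For it, $I(X;Y_N)=\sum_\nu p_\nu\phi_\kappa(c_\nu)$. So the fixed points of $\mathcal T$ are its stationary points, and $c=0$ corresponds to $q_u$.

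Let $\mu_0$ be the uniform probability on $\mathbb B$, with covariance $s^2I$, and let $\beta_0=s^{-4}$. We may assume that $\varepsilon<\beta_0$. Put $\mathcal I=[\beta_0-\varepsilon/2,\beta_0+\varepsilon/2]$. For $\mu=\kappa=\mu_0$, the derivative of $\mathcal T$ at $c=0$ is

$$(\delta c_\nu)_\nu\mapsto\frac\beta{\beta_0}\Big(\delta c_\nu-\frac1N\sum_{\nu'}\delta c_{\nu'}\Big)_\nu .$$

It does not have eigenvalue one at either endpoint of $\mathcal I$. By continuity and the inverse function theorem, there are $R\in(0,1/2)$ and a neighborhood $\mathcal U$ of $(\mu_0,\mu_0)$ such that, for all pairs in $\mathcal U$:

- (a) both covariances are nonsingular, and all the $\beta_j$ lie in the interior of $\mathcal I$;
- (b) at the endpoints of $\mathcal I$, the only fixed point with $\max_\nu|c_\nu|\le R$ is $c=0$;
- (c) $|q_\nu(z)-1/N|<\varepsilon$ on $\mathbb B$ whenever $\max_\nu|c_\nu|\le R$ and $\beta\in\mathcal I$;
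- (d) $\iint h(e\cdot z)\,d\kappa\,d\mu$ is at least half of its positive value at $(\mu_0,\mu_0)$.

For (8), the integral in (d) is $I(X;Y)$. Also, $|\ell_c(z)|$ is bounded independently of $\kappa$. So there is $p_0>0$ with $p_\nu\ge p_0$ for all $c\in\mathbb B^N$, all $\beta\in\mathcal I$ and all pairs of measures.

*Step 2: a barrier.* Let $u(\zeta)=\sum_{j=1}^{r/2}\operatorname{Re}(\zeta_j^{\,j})$. Choose $\alpha>0$ so that $|\alpha u|<R^2/8$ on $\{|\zeta|\le R\}$, and put

$$E=\{\zeta:\ |\zeta|\le R,\ \ |\zeta|^2+\alpha u(\zeta)\le R^2/4\}.$$

This is a compact neighborhood of $0$, and $|\zeta|^2+\alpha u=R^2/4$ on $\partial E$. On each nonzero orbit, $|\zeta|$ is constant and $u$ is a nonconstant trigonometric polynomial. Each orbit therefore meets $\partial E$ in a finite set.

The functions $g_n=\max(0,1-n\operatorname{dist}(\cdot,\partial E))$ decrease to the indicator of $\partial E$. Their circle averages are continuous and decrease pointwise to zero. By Dini's theorem they do so uniformly on $\mathbb B$. Take $n$ large, approximate $g_n$ uniformly by a polynomial, and subtract the circle average of that polynomial. The result is a polynomial $G$ with zero circle averages and

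$$G\ge \mathbf 1_{\partial E}-p_0/2\quad\text{on }\mathbb B .$$

Monomials in $\zeta,\bar\zeta$ are eigenfunctions of $\xi$, and $G$ contains none with eigenvalue zero. Hence $G=\xi\eta$ for a real polynomial $\eta$. Let $\eta_2$ be $\eta$ with its affine part removed. Then $\xi\eta-\xi\eta_2$ is linear, and so

$$\sum_\nu p_\nu\,\xi\eta_2(c_\nu)\ge p_0/2 \tag{9}$$

whenever $c\in\mathbb B^N$, $p_\nu\ge p_0$, $\sum p_\nu=1$, $\sum p_\nu c_\nu=0$, and some $c_\nu$ lies on $\partial E$.

*Step 3: realizing the barrier.* Let $\rho_\tau$ be a smooth probability density supported in the ball of radius $\tau$. For $k\ge2$ we have $h^{(k)}(0)=(-1)^k(k-2)!$. So for each multi-index $I$ with $|I|\ge2$, integration by parts gives

$$\int h(c\cdot e)\,\partial^I\rho_\tau(e)\,de\ \longrightarrow\ (|I|-2)!\,c^I\qquad\text{in }C^1(\mathbb B)\text{ as }\tau\to0 .$$

Each $\partial^I\rho_\tau$ has zero mass and zero first moment. For small $\tau$, a finite linear combination of them is therefore a signed measure $\kappa_1$ with bounded density, zero mass and zero mean, for which $\phi_{\kappa_1}$ is as close as we wish to $\eta_2$ in $C^1(\mathbb B)$. Choose it so that the sum in (9) stays positive when $\eta_2$ is replaced by $\phi_{\kappa_1}$.

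For small $t>0$, $\kappa=\mu_0+t\kappa_1$ is a probability measure and $(\mu_0,\kappa)\in\mathcal U$. Since $\phi_{\mu_0}$ is rotation invariant, $\xi\phi_\kappa=t\,\xi\phi_{\kappa_1}$.

Now let $c$ be a fixed point for the pair $(\mu_0,\kappa)$, with $\beta\in\mathcal I$. Rotation invariance of $\mu_0$ gives

$$0=\int\xi\Big(\log\sum_\nu e^{\beta\ell_{c_\nu}}\Big)d\mu_0=\beta\sum_\nu\nabla\phi_\kappa(c_\nu)\cdot\int iz\,q_\nu(z)\,d\mu_0(z)=\beta t\sum_\nu p_\nu\,\xi\phi_{\kappa_1}(c_\nu).$$

The last sum would be positive if some $c_\nu$ lay on $\partial E$. We conclude:

- (e) no fixed point with $\beta\in\mathcal I$ has a centroid on $\partial E$.

*Step 4: finite data.* By compactness, (e) persists for all pairs near $(\mu_0,\kappa)$. Partition $\mathbb B$ finely, and move the mass of each cell to its barycenter. This gives finitely supported measures of mean zero, supported in the interior of $\mathbb B$, that satisfy (a)–(e). Define $p$ by (8).

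Let $\mathcal S$ be the union of the uniform line with the set of stationary points having $\beta\in\mathcal I$ and all centroids in $E$. It is closed. It is also open in the set of stationary points:

- At a non-uniform point of $\mathcal S$, (b) and (e) put $\beta$ in the interior of $\mathcal I$ and the centroids in the interior of $E$.
- At $(q_u,\beta_j)$ the same holds by (a).
- Near any other uniform point, all stationary points are uniform, by Lemma 2.

So $\mathcal S$ contains the component of the uniform line. The stated bounds follow from (a), (c) and (d).

Finally, for a nearby distribution of rank $r+1$, the matrix $p(x,y)/(p(x)p(y))-1$ has rank $r$ and has a factorization $e_x\cdot z_y$ close to the original one. Each factor has mean zero, because the other spans $\mathbb R^r$. That distribution is thus of the form (8) with a nearby pair of measures, for which (a)–(e) still hold. ∎

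Theorems 4 and 9 together give the following dichotomy.

**Corollary 10** *Fix $N\ge2$ and $\rho\ge2$. The following are equivalent for the Information Distortion problem.*

1. *For every strictly positive finite distribution of rank $\rho$, non-uniform stationary points with arbitrarily large $\beta$ are connected to the uniform line through stationary points.*
2. *The number $\rho$ is even.*

## 4 A numerical algorithm

The algorithm of [1] already monitors the determinant of a block of equal classes in order to detect bifurcations. Theorem 6 shows that the sign of this determinant can also be used to discard branches safely.

**Algorithm 11** *Start at $(q_u,0)$ and repeat the following steps until $\beta=\mathcal B$.*

1. *Follow the current arc of stationary points by arc length, allowing $\beta$ to decrease. Monitor $\det(-B_\nu)$ for every unresolved class.*
2. *At a singular point, or where one of these determinants changes sign, list the arcs that issue from the point. Discard those that violate (7). Under the hypotheses of Proposition 7, at most one class separates from its group on a remaining arc.*
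3. *Take an unexplored remaining arc. If there is none, return to the most recent point that has one.*

Suppose that the stationary set with $\beta\le\mathcal B$ is one-dimensional, and hence a finite graph. By Theorem 6, this search, carried out exactly, reaches $\mathcal B$ after finitely many arcs. If $r$ is odd and $\mathcal B>\beta_r$, it ends at a non-uniform quantizer. We make no claim about its running time, or that its endpoint maximizes (1).

For the distributions of Theorem 9, every continuation method started at $q_u$ can reach only $q_u$ at levels $\beta\ge\beta_1+\varepsilon$. There $q_u$ is not even a local maximizer, because its blocks have a positive eigenvalue. For such data an annealing method must jump between components of the stationary set.

## References

[1] A. E. Parker, T. Gedeon, and A. G. Dimitrov. Annealing and the rate distortion problem. In *Advances in Neural Information Processing Systems 15*, pages 969–976. MIT Press, 2003.

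[2] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 86(11):2210–2239, 1998.

[3] A. G. Dimitrov and J. P. Miller. Neural coding and decoding: communication channels and quantization. *Network: Computation in Neural Systems*, 12(4):441–472, 2001.

[4] N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *37th Allerton Conference on Communication, Control, and Computing*, 1999.

[5] A. E. Parker and T. Gedeon. Bifurcation structure of a class of $S_N$-invariant constrained optimization problems. *J. Dynam. Differential Equations*, 16(3):629–678, 2004.

[6] A. E. Parker, A. G. Dimitrov, and T. Gedeon. Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory*, 56(2):901–927, 2010.

[7] T. Gedeon, A. E. Parker, and A. G. Dimitrov. The mathematical structure of information bottleneck methods. *Entropy*, 14:456–479, 2012.

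[8] A. E. Parker and A. G. Dimitrov. Symmetry-breaking bifurcations of the information bottleneck and related problems. *Entropy*, 24(9):1231, 2022.

[9] S. Agmon. The information bottleneck's ordinary differential equation: first-order root-tracking for the IB. arXiv:2306.09790.

[10] J. Zou, T. Shan, L. Fan, J. Gao, and J. Wang. The first phase transition in rate-distortion theory with Bregman losses: support bifurcation near zero rate. arXiv:2612.40972.

[11] G. Elidan and N. Friedman. The information bottleneck EM algorithm. In *Uncertainty in Artificial Intelligence*, 2003. arXiv:1212.2460.

[12] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10:6–38, 1995.

[13] P. H. Rabinowitz. Some global results for nonlinear eigenvalue problems. *J. Functional Analysis*, 7:487–513, 1971.

[14] M. C. Crabb. Dold indices and symmetric powers. arXiv:2503.14039.

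[15] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4:183–191, 1960.

[16] E. N. Dancer. Global solution branches for positive mappings. *Arch. Rational Mech. Anal.*, 52:181–192, 1973.

[17] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *J. Machine Learning Research*, 6:1705–1749, 2005.

[18] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

[19] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[20] D. J. Strouse and D. J. Schwab. The deterministic information bottleneck. *Neural Computation*, 29(6):1611–1630, 2017.

[21] M. G. Crandall and P. H. Rabinowitz. Bifurcation from simple eigenvalues. *J. Functional Analysis*, 8:321–340, 1971.

[22] S. Karlin. *Total Positivity*, volume I. Stanford University Press, 1968.
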